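# Theory of latency-coded synfire chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synfire chain with Mexican-Hat connectivity can transmit the position of a stimulus through which neurons fire. We ask whether it can also do so when all neurons fire the same number of spikes. We prove that it can, for the leaky integrate-and-fire ring network of Hamaguchi, Okada and Aihara with connectivity $W_0+W_1\cos\theta$, infinitely many neurons and weak noise. For all membrane and synaptic time constants, the noise-free uniform packet with one spike per neuron loses stability at $W_1=2W_0$. Just above this line there is a ring of stable packets in which every neuron fires once, up to exponentially rare errors, and position is held in the latencies. For fast synapses, in an explicit region extending to $W_1\approx4.6\,W_0$, a sufficiently wide localized input spreads over the whole ring, yet its position remains in the firing order of every later layer. Finally, without noise and for suitable couplings, there are packets that rotate by a fixed angle per layer although the network is mirror symmetric. We do not claim that these rotating packets are stable.

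---

In a homogeneous feedforward network, a strong spike volley becomes more synchronous as it travels. This is the synfire chain [1–4], which has also been realized in vitro [5]. Synchronization makes transmission reliable, but it erases whatever was written in the relative spike times.

Hamaguchi, Okada and Aihara [6,7] gave each layer the geometry of a ring and coupled the layers by a Mexican-Hat kernel. Solving the Fokker-Planck equation numerically, they found Non-firing, Uniform, Localized and Multi-stable phases. Their localized packet encodes position in the set of neurons that fire, as also happens with binary neurons [8]. Their uniform packet, in which all neurons fire, encodes none. This leaves a question that a binary model cannot pose: must a packet in which every neuron fires once forget where it came from?

Latency codes have long been proposed [9], and inhibition can generate them from spatial patterns [10]. In recurrent networks, lateral inhibition can destabilize synchronous oscillations [11], and bumps of spiking activity can move [12]. Closest to our question, Ishibashi, Hamaguchi and Okada [13] found numerically that the lag between groups of neurons in a layered associative network can shrink, persist or grow, depending on the density of the stored patterns. To our knowledge, none of these works obtains an attracting continuum of timing patterns in a synfire chain. In this letter we prove that the network of Ref. [6] has one, and that it can convert a localized input into a permanent latency code.

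***Model.—*** We use the model of Ref. [6], with constants absorbed into $W$. Let $u$ be the membrane potential, measured from the mean level set by the background current. A neuron at position $\theta$ on layer $l$ obeys

$$
du=\Big(-\frac u\tau+I^l(\theta,t)\Big)dt+\sigma\,dB,
$$

$$
I^{l+1}(\theta,t)=\int_{-\pi}^{\pi}\frac{d\theta'}{2\pi}\,W(\theta-\theta')\int_0^\infty \alpha^2se^{-\alpha s}\,r^l(\theta',t-s)\,ds .
$$

Here $W(\theta)=W_0+W_1\cos\theta$ with $W_0>0$, $B$ is a Brownian motion, and $\sigma$ is the noise amplitude. When $u$ reaches the threshold $\vartheta>0$, the neuron fires and $u$ drops by $\rho=V_{\rm th}-V_{\rm rest}>0$. The population is infinite, so $r^l$ is the expected firing rate, that is, the Fokker-Planck flux. It includes spontaneous and repeated spikes.

Write

$$
k=\frac{W_1}{2W_0},\qquad \langle f\rangle=\int\frac{d\theta}{2\pi}f,\qquad [f]=2\langle fe^{i\theta}\rangle,\qquad Kf(\theta)=\langle f\rangle+k\,{\rm Re}\big([f]e^{-i\theta}\big).
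$$

Convolution with $W$ is then $W_0K$. The post-synaptic potential is

$$
\varepsilon(t)=\int_0^te^{-(t-s)/\tau}\alpha^2se^{-\alpha s}\,ds\quad(t>0),\qquad \varepsilon(t)=0\quad(t\le0).
$$

We describe a layer by its *drive* $h$, the bounded solution of $\partial_th=-h/\tau+I$. For one neuron with drive $h$ and spike times $t_j$, put $Y(t)=\sum_j\varepsilon(t-t_j)$. Let $\mathcal R_\sigma h$ be the limit of $\mathbb EY$ as the starting time of the neuron tends to $-\infty$. The chain is

$$
h^{l+1}=W_0K\,\mathcal R_\sigma h^l . \tag{1}
$$

Drives are linear combinations of $1,\cos\theta,\sin\theta$ with time-dependent coefficients. A *packet* is a solution with $h^{l+1}(\theta,t)=h^l(\theta,t-d)$ for some delay $d$.

***Theory.—*** We need one property of $\varepsilon$ and one estimate for a noisy neuron. Below, $c$ and $C$ are positive constants that may change from line to line.

**Lemma 1.** *The function $\varepsilon$ increases up to a time $t_p$ and then decreases, and $\varepsilon''(t_p)<0$. On $(0,t_p)$ we have $(\log\varepsilon')''<0$.*

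*Proof.* The function $z=e^{\alpha t}\varepsilon'$ satisfies $z(0)=0$, $z'(0+)=\alpha^2$ and $z''=-(\alpha^2/\tau)e^{(\alpha-1/\tau)t}<0$. Since $\varepsilon(\infty)=0$, it has exactly one positive zero, which is simple. Where $z>0$, we have $(\log\varepsilon')''=z''/z-(z'/z)^2<0$. ∎

Call a drive $h\in C_b^1(\mathbb R)$ *simple* if there are an interval $J=[t_-,t_+]$ and a *margin* $c_0>0$ such that

- $h\le\vartheta-c_0$ for $t\le t_-$, $h'\ge c_0$ on $J$, and $h(t_+)\ge\vartheta+c_0$;
- $h(t)-\rho e^{-(t-t_-)/\tau}\le\vartheta-c_0$ for $t\ge t_-$;
- $|h(t)|\le\vartheta/8-c_0$ for $|t-t_-|\ge1/c_0$.

This condition is open in $C_b^1$. If $h\to0$ at $\pm\infty$, it says that the noise-free neuron reaches threshold exactly once, with positive slope. Let $T(h)$ be the noise-free spike time.

A quantity is *negligible* if it is $O(e^{-c/\sigma^2})$. A neuron *fires once at* $T$ if, outside an event of negligible probability, it emits exactly one spike during $|t-T|\le1/\sigma$, with root-mean-square deviation $O(\sigma)$ from $T$. We use the norms $\|f\|_n=\sup_s\|f\|_{H^n(s,s+1)}$.

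**Lemma 2.** *(a) If $h$ is simple and $\sigma$ is small, then $\mathcal R_\sigma h$ exists, the neuron fires once at $T(h)$, and*

$$
\|\mathcal R_\sigma h-\varepsilon(\cdot-T(h))\|_{C^1}=O(\sigma).
$$

*The constants depend on $h$ only through its margin and its $C^1$ norm.*

*(b) Let $h_0$ be simple and $T_0=T(h_0)$. As $g,h\to h_0$ in $C_b^1$ and $\sigma\to0$, with $\sigma=0$ allowed, we have $\|\mathcal R_\sigma h-\varepsilon(\cdot-T_0)\|_2\to0$ and*

$$
\Big\|\mathcal R_\sigma g-\mathcal R_\sigma h-\frac{(g-h)(T_0)}{h_0'(T_0)}\,\varepsilon'(\cdot-T_0)\Big\|_1=o(\|g-h\|_1). \tag{2}
$$

*Proof.* The map $T\mapsto\varepsilon(\cdot-T)$ is Lipschitz into $C_b^1$, continuous into $H^2$, and $C^1$ into $H^1$. With the mean value theorem this settles the case $\sigma=0$. Let $\sigma>0$.

*Step 1: the neuron forgets its past.* This is a Harris-type argument [14]. It uses only that $h$ is bounded and that $|h|\le\vartheta/8$ outside a bounded interval. Start at $u(s)=x<\vartheta$. Then $u=\tilde u-\rho N$, where

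$$
N(t)=\sum_{t_j\le t}e^{-(t-t_j)/\tau},\qquad \tilde u(t)=h(t)+e^{-(t-s)/\tau}(x-h(s))+\sigma\!\int_s^te^{-(t-r)/\tau}dB(r).
$$

Evaluating this identity at the last spike before $t$ gives

$$
\rho N(t)\le\rho+\sup_{s\le r\le t}e^{-(t-r)/\tau}\,\tilde u(r)_+ . \tag{3}
$$

By Doob's inequality, every moment of $N(t)$ is bounded uniformly in $s,t,x$. The same therefore holds for the spike count of a unit interval. Also $\|u(t)\|_{L^2}\le C+e^{-(t-s)/\tau}|x|$.

Consider a block $[s,s+1/\sigma]$ on which $|h|\le\vartheta/8$, and let $P_x$ be the law of $u$ at its end. After time $s+\tau$ the deterministic part of $\tilde u$ is at most $(1/4+1/e)\vartheta$, so a further spike has negligible probability. Given $u(s+\tau)$, the evolution without resets ends in a Gaussian law with standard deviation of order $\sigma$. Its mean depends on $u(s+\tau)$ through the factor $e^{1-1/(\sigma\tau)}$. Hence $P_x-P_{x'}\to0$ in total variation as $\sigma\to0$, uniformly for bounded $x,x'$. For small $\sigma$ it follows that

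$$
\int(1+|u|)\,d|P_x-P_{x'}|\le\tfrac12\,(2+|x|+|x'|).
$$

Here we use Cauchy-Schwarz for bounded $|x|+|x'|$, and the moment bound otherwise.

Each such block thus halves the weighted variation norm of a measure of mass zero. At most two consecutive blocks are of another kind, and they enlarge this norm by a bounded factor. The spikes before time $t-n/2$ contribute $O(e^{-cn})$ to $\mathbb EY(t)$. So changing the state at time $t-n$ from $x$ to $x'$ changes $\mathbb EY(t)$ and $\mathbb EY'(t)$ by at most

$$
C(1+|x|+|x'|)\,e^{-c\sigma n}. \tag{4}
$$

In particular $\mathcal R_\sigma h$ exists. From now on $u(s)=0$, where $s$ is an arbitrarily negative integer.

*Step 2: there is one spike.* Let $X(t)=\int_{-\infty}^te^{-(t-r)/\tau}dB(r)$. Let $\hat T$ be the first time in $J$ at which $h+\sigma X\ge\vartheta$, or $t_+$ if there is none. Then

$$
|\hat T-T(h)|\le C\sigma\sup_J|X|. \tag{5}
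$$

By Gaussian tail bounds, a spike in a given unit interval before $J$ has negligible probability. Therefore $N(t_-)$ is negligible in mean. By the other margin conditions, it is also negligibly likely that the neuron fails to fire in $J$, or that it fires again in a given later unit interval.

Outside an event of negligible probability, the spike in $J$ lies between the passage times defined like $\hat T$ from $h+\sigma X\pm\eta$, for some negligible $\eta$. These two times are ordered and bounded. By the Cameron-Martin formula their laws differ by $O(\eta/\sigma)$ in total variation, so their mean difference is negligible.

Put $\hat Y=\varepsilon(\cdot-\hat T)$. With the moment bounds, we conclude that $Y(t)-\hat Y(t)$ and $Y'(t)-\hat Y'(t)$ are negligible in $L^2$, uniformly in $t$. Together with (5), this proves (a). The spike in $J$ tends to $T_0$ in probability and the others have negligible expected number per unit time, which gives the first claim of (b).

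*Step 3: the linear response.* Let $f=g-h$ and $M_i=\int_i^{i+1}(f'+f/\tau)\,dB$, so that $\|M_i\|_{L^2}\le C\|f\|_1$. By Girsanov's formula, the derivative of $\mathbb EY(t)$ in the direction $f$ is

$$
\sigma^{-1}\sum_{i\ge s}\mathbb E[Y(t)M_i].
$$

We replace $Y$ by $\hat Y$ in this sum, treating three ranges of $i$.

- The terms with $i\ge t$ vanish for both $Y$ and $\hat Y$.
- For $t-\sigma^{-3}\le i<t$, Step 2 shows that the total change is negligible times $\|f\|_1$.
- For $i<t-\sigma^{-3}$, both sums are negligible times $\|f\|_1$. For $Y$, condition on the past at time $i+1$ and use (4). For $\hat Y$, put $\hat M_i=\mathbb E(M_i\mid X|_J)$ and use $\|\hat M_i\|_{L^2}\le C\|f\|_1e^{-|i-T_0|/\tau}$ and $|\hat Y(t)|\le Ce^{-c|t-T_0|}$.

The same holds for $Y'$. The variable $\hat M=\sum_i\hat M_i$ is centered, has $L^2$ norm at most $C\|f\|_1$, and satisfies $\mathbb E[X(T_0)\hat M]=f(T_0)$. Up to a negligible multiple of $\|f\|_1$, the derivative is therefore

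$$
\mathbb E\big[\sigma^{-1}\big(\hat Y-\varepsilon(\cdot-T(h))\big)\hat M\big].
$$

As $h\to h_0$ and $\sigma\to0$, we have $(\hat T-T(h))/\sigma\to-X(T_0)/h_0'(T_0)$ almost surely, with domination by (5). So the factor multiplying $\hat M$ converges in $L^2(\Omega;H^1)$ to $\varepsilon'(\cdot-T_0)X(T_0)/h_0'(T_0)$. Integrating along the segment from $h$ to $g$ and letting $s\to-\infty$ gives (2). ∎

***Results.—*** We first construct the new packets. Suppose that $W_0\varepsilon$ is simple, so that the noise-free uniform packet has one spike per neuron. This holds on an interval of $W_0$ beginning at the propagation threshold $\vartheta/\varepsilon(t_p)$. Let $\Delta=T(W_0\varepsilon)$ be the delay of that packet. By Lemma 1,

$$
\gamma=-(\log\varepsilon')''(\Delta)>0 .
$$

**Theorem 1.** *Fix any $\tau,\alpha,\vartheta,\rho$ and any such $W_0$. Without noise, the uniform packet is linearly stable, modulo time shifts, for $|k|<1$ and unstable for $k>1$. There is $k_1>1$ such that the following hold for $1<k<k_1$.*

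*(a) Without noise there is a packet in which each neuron fires exactly once, at the relative time*

$$
T_*(\theta)=-a\cos\theta+O(a^2),\qquad a^2=\frac{8(k-1)}{\gamma}+O\big((k-1)^2\big). \tag{6}
$$

*(b) For $0\le\sigma<\sigma_0(k)$ there is a packet $h_\sigma$, even in $\theta$, in which each neuron fires once. Its spike times tend uniformly to $T_*$ as $\sigma\to0$.*

*(c) Every solution of (1) starting sufficiently close to $h_\sigma$ in $C_b^1$ converges in $\|\cdot\|_1$, exponentially in $l$, to a rotated and time-shifted copy of this packet. The angle of rotation tends to zero with the initial perturbation.*

The rotations of $h_\sigma$ thus form an attracting ring. The spike counts of $n$ neurons all equal one with probability $1-O(ne^{-c/\sigma^2})$, whatever the position. The position is given by the phase of the first Fourier coefficient of the spike times.

*Proof. Step 1: the spike-time map.* Let $\sigma=0$. If a layer fires at times $T\in C(S^1)$ close to $0$, the next drive is simple. Its spike times $FT$ are the roots near $\Delta$ of

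$$
K\{\varepsilon(t-T)\}(\theta)=\varepsilon(\Delta).
$$

By the implicit function theorem, $F$ is smooth in $(T,k)$. It commutes with time shifts, rotations and reflections. Put $e_j=\varepsilon^{(j)}(\Delta)/\varepsilon'(\Delta)$, so that $\gamma=e_2^2-e_3$. With $m=KT$, Taylor expansion gives

$$
FT=\Delta+m-\frac{e_2}2\big(K(T^2)-m^2\big)+\frac{e_3}6\big(K(T^3)-3mK(T^2)+2m^3\big)+O(\|T\|_\infty^4). \tag{7}
$$

Thus $DF(0)=K$, as in the usual linearization of spike times [15]. Its eigenvalues are $1$ on constants, $k$ on the first harmonics and $0$ on the others. This proves the claim about the uniform packet. The factor $2$ in $k$ is the one familiar from the ring model [16].

*Step 2: the bifurcation.* We use the theorems of Crandall and Rabinowitz [17] in the following form. Suppose a smooth family of maps of a Banach space fixes $0$, has compact derivative there, and has an algebraically simple eigenvalue crossing $1$ with unit speed at $k=1$. Then the nearby nonzero fixed points lie on a smooth curve $(T(a),k(a))$ with $T'(0)$ an eigenvector. Where $k'(a)\neq0$, the critical eigenvalue on this curve is $1-ak'(a)(1+o(1))$.

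Apply this to even functions modulo constants, normalized by $[T]=-a$. Rotation by $\pi$ shows that $k(a)$ is even. The second harmonic of (7) gives

$$
T_*=-a\cos\theta+\tfrac14e_2a^2\cos2\theta+O(a^3).
$$

Up to $O(a^4)$, the first harmonics of the two brackets in (7) are then $-e_2a^3/4$ and $-3a^3/4$. Hence

$$
a=ka-\gamma a^3/8+O(a^4),
$$

which proves (6).

On all of $C(S^1)$, the operator $A=DF(T_*)$ is close to the rank-three projection $K|_{k=1}$. It has three eigenvalues near $1$, and the rest of its spectrum is near $0$. Two of the three equal $1$ by symmetry, with eigenvectors $1$ and $T_*'$. The third is $1-\gamma a^2/4+o(a^2)<1$. So $A^n$ converges in norm to a projection $\Pi$ onto the span of $1$ and $T_*'$.

*Step 3: weak noise.* Fix $k$. Let $d$ be the delay of this packet and let $h_*=W_0K\{\varepsilon(t+d-T_*)\}$ be its drive. Let $\Psi$ be the map (1) followed by the substitution $t\mapsto t+d$. Norms now include a supremum over $\theta$. Define

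$$
Vf(\theta)=-\frac{f(\theta,T_*(\theta))}{\partial_th_*(\theta,T_*(\theta))},\qquad U\zeta=-W_0K\{\varepsilon'(t+d-T_*)\,\zeta\}.
$$

The drives $h_*(\theta,\cdot)$ form a compact family, so Lemma 2(b) holds uniformly in $\theta$. As $g,h\to h_*$ in $C_b^1$ and $\sigma\to0$, it gives

$$
\|\Psi h-h_*\|_2\to0,\qquad \|\Psi g-\Psi h-UV(g-h)\|_1=o(\|g-h\|_1). \tag{8}
$$

Since $VU=A$, the powers $(UV)^n$ converge to $U\Pi V$. Moreover $UT_*'=\partial_\theta h_*$ and $U1=-\partial_th_*$. So $U\Pi Vf=\xi(f)\cdot\nabla h_*$ for a bounded linear map $\xi$ into $\mathbb R^2$, where $\nabla=(\partial_\theta,\partial_t)$. Fix $n$ with $\|(UV)^n-U\Pi V\|\le1/4$.

Let $\Gamma_\xi$ be the substitution $(\theta,t)\mapsto(\theta,t)+\xi$. It is an isometry and commutes with $\Psi$. Define

$$
Zh=\Gamma_{-\xi(h-h_*)}\Psi^nh\qquad\text{on}\qquad\mathcal B=\{h:\ \|h-h_*\|_1\le\delta,\ \|h-h_*\|_2\le1\}.
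$$

The set $\mathcal B$ is complete in $\|\cdot\|_1$. By interpolation it shrinks to $h_*$ in $C_b^1$ as $\delta\to0$. For $g,h\in\mathcal B$ and $\xi=\xi(g-h)$, the first part of (8) gives

$$
\Gamma_\xi\Psi^nh-\Psi^nh=\int_0^1\Gamma_{s\xi}\,(\xi\cdot\nabla\Psi^nh)\,ds=\xi\cdot\nabla h_*+o(|\xi|)
$$

in $\|\cdot\|_1$, as $\delta,\sigma\to0$. The second part then gives

$$
\|Zg-Zh\|_1=\|\Psi^ng-\Gamma_\xi\Psi^nh\|_1\le\big(\tfrac14+o(1)\big)\|g-h\|_1 .
$$

Also $\|Zh-h_*\|_2=o(1)$, and $Zh_*\to h_*$ as $\sigma\to0$. Taking first $\delta$ and then $\sigma$ small makes $Z$ a contraction of $\mathcal B$. Its fixed point $h_\sigma$ tends to $h_*$. It is even, because $Z$ preserves even drives.

For small $\sigma$ we have $\Psi h_\sigma\in\mathcal B$. Its $Z$-iterates are translates of $\Psi h_\sigma$ and converge to $h_\sigma$. The translations stay bounded, since both drives are close to $h_*$, which decays in time. So $\Psi h_\sigma$ is a translate of $h_\sigma$. Both are even and close to $h_*$, so the translation involves no rotation. Hence $h_\sigma$ is a packet, and Lemma 2(a) completes (b).

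Finally, $\Psi$ maps a $C_b^1$-neighborhood of $h_\sigma$ into $\mathcal B$, and it is Lipschitz there in $\|\cdot\|_1$ by (8). For $h\in\mathcal B$,

$$
\Psi^{nj}h=\Gamma_{\xi_0+\dots+\xi_{j-1}}Z^jh,\qquad \xi_i=\xi(Z^ih-h_*).
$$

Both $Z^ih-h_\sigma$ and $\xi_i-\xi(h_\sigma-h_*)$ are $O(2^{-i}\|h-h_\sigma\|_1)$. This proves (c). ∎

Theorem 1 concerns a neighborhood of the line $k=1$. We now show that latency coding also occurs far from this line, and that it arises from localized inputs. Measure time so that $\alpha=1$. Fast synapses then correspond to large $\tau$. Put

$$
b=\frac{\vartheta}{W_0},\qquad g_k=\frac1{2\pi}\Big(\arccos\frac{-1}{2k}+\sqrt{4k^2-1}\Big),
$$

and assume

$$
k>1,\qquad b\in(0,1-g_k)\cup(g_k,1),\qquad 2g_kW_0<\vartheta+\rho . \tag{9}
$$

The intervals are nonempty for $2<W_1/W_0<4.603\ldots$. The last inequality prevents second spikes. It is automatic for $b>g_k$ if $\vartheta\le\rho$, as in Ref. [6].

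On $[0,\pi]$, the function $(w+k\sin2w)/\pi$ rises from $0$ to $g_k$, falls to $1-g_k$, and rises to $1$. So it takes the value $b$ at a single point $w_*$, where its slope is positive.

**Theorem 2.** *Assume (9). Let layer $0$ emit one synchronous spike per neuron on the arc $|\theta-\theta_0|\le w_0$, where $w_*<w_0<\pi$, and be silent otherwise. There are $l_0$ and $\tau_0$ such that the following holds for $\tau\ge\tau_0$ and $0\le\sigma<\sigma_0(\tau)$. In every layer $l\ge l_0$, every neuron fires once, at a time $T^l$ that depends only on $x=-\cos(\theta-\theta_0)$ and satisfies*

$$
Q^{-1}\le \frac{dT^l}{dx}\le Q . \tag{10}
$$

*The constant $Q$ depends only on $k$ and $b$, and the error bounds are uniform in $l$.*

With binary neurons and the same parameters, the whole ring is active after finitely many layers, and $\theta_0$ is lost. With spiking neurons, the times $T^l$ remain ordered by distance from $\theta_0$ at every depth. Their spread neither collapses nor diverges.

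*Proof.* Take $\theta_0=0$. Steps 1–3 treat the limit without leak or noise, in which $\varepsilon$ becomes $\varepsilon_\infty(t)=\int_0^t\kappa$, with $\kappa(t)=t_+e^{-t}$.

*Step 1: one layer.* A *profile* is an even function $T$ that is bounded below and nondecreasing on $[0,\pi]$, with $T=\infty$ for silent neurons. As in Amari's treatment of bumps [18], we follow the half-width $w(t)$ of the arc that has fired by time $t$. The next drive is $W_0(b+v)$, where

$$
v(\theta,t)=\int\kappa(t-s)\big(G(\theta,w(s))-b\big)\,ds,\qquad G(\theta,w)=\frac{w+2k\cos\theta\sin w}{\pi}.
$$

The function $G(\theta,\cdot)$ is concave or convex on $[0,\pi]$, with endpoint values $0$ and $1$. It therefore crosses $b$ once, transversally, at a point $\psi(\theta)\in(0,\pi)$. The map $\psi$ is increasing on $[0,\pi]$ and its only fixed point is $w_*$. So all its orbits converge to $w_*$.

If $\psi(\theta)>w(\infty)$, then $\sup_tv<0$. If $\psi(\theta)<w(\infty)$, then $f(s)=G(\theta,w(s))-b$ changes sign once, from negative to positive, at some $s_0$. We have $v<0$ for $t\le s_0$ and $v(\theta,\infty)>0$. For $t>s_0$,

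$$
\partial_t\frac{v}{\kappa(t-s_0)}=\int_{-\infty}^t\frac{s-s_0}{(t-s_0)^2}\,e^{s-s_0}f(s)\,ds>0 .
$$

So $v(\theta,\cdot)$ has exactly one zero, now denoted $FT(\theta)$, and $\partial_tv>0$ there. Implicit differentiation gives

$$
(FT)_x=\frac{2k\,(\kappa*\sin w)(t)}{\pi\,\partial_tv}\bigg|_{t=FT}. \tag{11}
$$

This is positive unless $T$ is almost everywhere constant.

The final half-widths obey $w_{l+1}=\psi^{-1}(w_l)$ until they exceed $\psi(\pi)$. This is also the recursion for binary neurons. Since $w_0>w_*$, after finitely many layers the profile is finite everywhere and lies in a set

$$
\mathcal U_Q=\{T\in C^1[-1,1]:\ Q^{-1}\le T_x\le Q\}.
$$

*Step 2: the spread stays bounded.* Let $S=T(\pi)-T(0)$, where arguments of $T$ are angles. For small $\delta'>0$, we have $f\ge c(\delta')$ after the time $T(\psi(\theta)+\delta')$. Hence

$$
T(\psi(\theta))\le FT(\theta)\le T(\psi(\theta)+\delta')+C(\delta'). \tag{12}
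$$

In particular $S$ grows by at most a constant per layer. Iterating (12) shows that for each small $\delta>0$ there are $n$ and $C$ with

$$
S(F^nT)\le T(w_*+\delta)-T(w_*-\delta)+C. \tag{13}
$$

It remains to exclude a lasting pause at the half-width $w_*$. We show that such a pause is eroded from both ends. This idea comes from the theory of monotone bistable recursions [19], although our recursion is not monotone.

The layer map $w\mapsto w^+$ makes sense for every nondecreasing $w:\mathbb R\to[0,\pi]$, with $w^+(t)$ the length of $\{\theta\in[0,\pi]:v(\theta,t)\ge0\}$. Write $y=w-w_*$. At $(w_*,w_*)$ we have $G_w>-G_\theta>0$. So there are $\lambda>1$ and $c,\eta_0>0$ such that

$$
G(w_*+z,w_*+y)-b\ge c\,\big(\lambda\min(y,\eta_0)-z\big)\qquad(y\ge0,\ 0\le z\le\lambda\eta_0).
$$

For $y\le\eta_0$ this follows from the derivatives, and for larger $y$ from concavity or convexity. Convolving with $\kappa$ shows that

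$$
y\ge0\text{ everywhere}\ \Longrightarrow\ y^+\ge\lambda\,\kappa*\min(y,\eta_0).
$$

The same statement holds for $-y$.

The density $\kappa$ has mean $2$. By the central limit theorem we can choose $m$ such that $\kappa^{*m}$ gives mass greater than $\lambda^{-m}$ to both $(0,2m-1)$ and $(2m+1,\infty)$. Put $\eta=\eta_0\lambda^{-m}$, and let $y_m$ be the $m$-th iterate. Then

$$
y\ge\eta1_{t>0}\ \Longrightarrow\ y_m(2m-1)>\eta,\qquad y\le-\eta1_{t<0}\ \Longrightarrow\ y_m(2m+1)<-\eta .
$$

When $y$ has one sign, $v(\cdot,t)$ has at most one zero in $[0,\pi]$. So the layer map is continuous at such $y$ under pointwise convergence. By Helly's selection theorem there are $\delta\in(0,\eta)$ and $L$ such that the first conclusion still holds whenever $y\ge\eta$ for $t>0$ and $y\ge-\delta$ for $t>-L$. Likewise the second holds whenever $y\le-\eta$ for $t<0$ and $y\le\delta$ for $t<L$.

Thus, if $T(w_*+\delta)-T(w_*-\delta)\ge L$, then

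$$
F^mT(w_*+\eta)\le T(w_*+\eta)+2m-1,\qquad F^mT(w_*-\eta)\ge T(w_*-\eta)+2m+1 .
$$

The quantity $T(w_*+\eta)-T(w_*-\eta)\in[0,S]$ has then decreased by at least $2$. This can happen at most $S/2$ times in succession. After that, (13) gives a spread of at most $L+C$.

So every orbit returns to $\{S\le L+C\}$ within a number of layers bounded in terms of its current spread. Since the growth per layer is bounded, there is $M=M(k,b)$ such that eventually $S\le M$.

*Step 3: the spread does not collapse.* Let

$$
a(T)=\frac2\pi\int\sin w(s)\,ds=\frac2\pi\int_{-1}^1\sqrt{1-x^2}\;T_x\,dx ,
$$

which is a weighted average of $T_x$. Modulo time shifts, the profiles with $S\le M$ form a compact set in $L^1$. On this set $v$ depends continuously on $T$, in $C^1$ as a function of time. By Step 1 and compactness, $\partial_tv\ge c$ at the crossing. Equation (11) now gives

$$
(FT)_x\le C\,a(T),\qquad\text{and}\qquad (FT)_x\ge c(a_0)\ \text{ if }a(T)\ge a_0>0. \tag{14}
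$$

As $S\to0$, all differences $FT(\theta)-T(\theta')$ tend to the root $\Delta$ of $\varepsilon_\infty(\Delta)=b$. Then $\partial_tv\to\kappa(\Delta)$, and (11) becomes $(FT)_x=(k+o(1))\,a(T)$. So there are $S_0>0$ and $k'>1$ such that $a(FT)\ge k'a(T)$ whenever $S\le S_0$.

If instead $S>S_0$, the upper bound on $T_x$ inherited from the previous layer forces $a(T)\ge a_0$ for a fixed $a_0>0$. Then (14) gives $a(FT)\ge c$. In both cases

$$
a(FT)\ge\min\big(k'a(T),\,c\big).
$$

So eventually $a\ge c$, and (14) bounds $T_x$ on both sides.

All these estimates are uniform for initial profiles in $\mathcal U_Q$. Hence there is $Q_0=Q_0(k,b)$ with

$$
F^n\mathcal U_Q\subset\mathcal U_{Q_0}\qquad\text{for all }n\ge n(Q). \tag{15}
$$

*Step 4: leak and noise.* By (11) and compactness, $F$ maps each $\mathcal U_Q$ uniformly continuously, in $C^1$, into another set of this form. Fix $Q\ge2Q_0$. Apply (15) for $n(Q)\le n\le2n(Q)$, and restart every $n(Q)$ steps. This gives $\eta_1>0$ and $Q'$ such that every sequence starting in $\mathcal U_Q$ with

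$$
\|T^{l+1}-FT^l\|_{C^1}\le\eta_1 \tag{16}
$$

stays in $\mathcal U_{Q'}$, and lies in $\mathcal U_{2Q_0}$ from step $n(Q)$ on. We show that the true chain produces such a sequence.

Uniformly in $t$, we have $\varepsilon=e^{-t_+/\tau}\varepsilon_\infty+O(1/\tau)$ and $\varepsilon'=\kappa+O(1/\tau)$. Say that a drive $h$ is *close* to a leak-free drive $h_\infty$ if both $h-e^{-t_+/\tau}h_\infty$ and $\partial_th-\partial_th_\infty$ are uniformly small.

Since $\max G=2g_k$, condition (9) bounds every $h_\infty$ strictly below $\vartheta+\rho$. Suppose that $h_\infty$ crosses $\vartheta$ as in Step 1, that $h$ is sufficiently close to it, and that $\tau$ is large. Then $h$ is simple, with a margin that may depend on $\tau$, and Lemma 2(a) applies. If instead $\sup h_\infty<\vartheta$, the Gaussian tail bound makes the output negligible.

In each of the finitely many initial layers, these two cases cover all but at most one $\theta\in[0,\pi]$. For every $\theta$, the output exists by Step 1 of Lemma 2. The output and its derivative are bounded uniformly for $\tau\ge2$ and $\sigma^2\tau\le1$, by (3) and the bound $\varepsilon+|\varepsilon'|\le Ce^{-t/\tau}$. By induction and dominated convergence in $\theta$, the drives of these layers become arbitrarily close to their leak-free versions when $\tau$ is large and $\sigma<\sigma_0(\tau)$.

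Drives are affine in $x$, and $T_x=-\partial_xh/\partial_th$. So closeness of drives gives $C^1$-closeness of spike times. Thus some fixed layer has simple drives and spike times in a fixed $\mathcal U_Q$.

Now suppose that $T^l\in\mathcal U_{Q'}$, shift time so that $T^l(0)=0$, and suppose that

$$
h^{l+1}=W_0K\{\varepsilon(t-T^l)\}+e,\qquad \|e\|_{C^1}\le\eta_2 .
$$

For small $\eta_2$ and large $\tau$, compactness shows that (16) holds and that $h^{l+1}$ is simple, with a margin independent of $l$ and $\theta$. By Lemma 2(a), the next error $e$ is $O(\sigma)$, hence at most $\eta_2$ for small $\sigma$. The induction closes, and (10) holds with the constant $2Q_0$. ∎

For an infinite layer of binary neurons with this kernel, the direction of a nonzero population vector is conserved exactly when $W_1>0$. Our last result shows that spike timing has no such conservation law.

**Theorem 3.** *Let $\sigma=0$ and fix any $\tau,\alpha,\vartheta,\rho$. There are couplings with $W_1>2W_0$, and with $W_0$ arbitrarily close to $\vartheta/\varepsilon(t_p)$, for which the chain has a solution of the following form. Each neuron fires exactly once, at the time*

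$$
T^l(\theta)=ld+T^0(\theta-l\omega),
$$

*where $[T^0]\neq0$ and $0<\omega<\pi/2$. Its mirror image rotates the other way.*

*Proof.* Near its peak, $\varepsilon$ is almost a parabola. We first study the profiles produced by an exact parabola, and then apply a fixed point theorem.

*Step 1: a family of profiles.* For $0\le p\le1$ and $0\le q<\beta$, put

$$
R(\theta)=\sqrt{(\cos\theta+p)^2+\beta-q\sin\theta},\qquad T_{p,\beta}=\cos\theta-R+\langle R\rangle .
$$

The function $\cos\theta-R$ is the smaller root in $t$ of

$$
P(\theta,t)=t^2-2t\cos\theta-2p\cos\theta+q\sin\theta-p^2-\beta .
$$

For $T$ of mean zero, define the mismatch

$$
\mathcal E=[T^2]+(2p-iq)[T].
$$

Take $T=T_{p,\beta}$, and write $[R]=x+iy$ and $R_2=2\langle Re^{2i\theta}\rangle$. Then

$$
[T]=1-x-iy,\qquad [T^2]=2p-iq-R_2-2\langle R\rangle(x+iy).
$$

The identity $\langle R\,\partial_\theta(R^2)\rangle=0$ reads ${\rm Im}\,R_2+2py+qx=0$. Therefore ${\rm Im}\,\mathcal E=-2\big(q(1-x)+\langle R\rangle y\big)$. As $q\to0$, locally uniformly in $(p,\beta)$,

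$$
\frac{{\rm Im}\,\mathcal E}{2q}\to H(p,\beta)=\Big(\langle R\rangle\Big\langle\frac{\sin^2\theta}{R}\Big\rangle-1+x\Big)\Big|_{q=0}.
$$

*Step 2: signs on a rectangle.* As $\beta\to\infty$, $H\to-1/2$ uniformly in $p$. As $\beta\to0$ and $p\to p_0$, Fatou's lemma gives $H\to\infty$ if $p_0<1$, and $\liminf H\ge1$ if $p_0=1$. So there are $0<\beta_0<\beta_1$ with $H(p,\beta_0)>0>H(p,\beta_1)$ for all $p\in[0,1]$.

For $q=0$ we have $\mathcal E=[(T+p)^2]$, and $T$ is a strictly increasing function of $\cos\theta$. At $p=0$, $\mathcal E=-R_2<0$, because $R$ increases with $\cos2\theta$. Hence there is a small $p_1>0$ with $\mathcal E<0$ at $p=p_1$ for all $\beta\in[\beta_0,\beta_1]$.

At $p=1$, the slope of $T$ with respect to $\cos\theta$ is at most $1$. Since $\langle T\rangle=0$, this gives $T\ge-1$. So $(T+1)^2$ increases with $\cos\theta$, and $\mathcal E>0$.

Also $0<[T]<1$ for $q=0$ and $p\ge p_1$, because $T$ increases with $\cos\theta$ and $x>0$. For $q>0$, comparing $\theta$ with $-\theta$ gives $y<0$.

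Fix a small $q>0$. On the rectangle $\mathcal D=[p_1,1]\times[\beta_0,\beta_1]$ we then have:

- the vector field $(-{\rm Re}\,\mathcal E,\ {\rm Im}\,\mathcal E)$ points strictly inward on all four sides;
- $[T]$ lies in the open first quadrant, and $|[T]|<1$.

Both properties persist for $T=T_{p,\beta}+e$, where $e$ is continuous, $\langle e\rangle=0$ and $\|e\|_\infty\le\eta$, provided $\eta$ is small.

*Step 3: the fixed point.* For such $(p,\beta,e)$, define $k>1$, $\omega\in(0,\pi/2)$ and $g>0$ by

$$
k[T]=e^{i\omega},\qquad g=\langle T^2\rangle+p^2+\beta .
$$

By Lemma 1, the function

$$
\chi_\delta(s)=\frac{2\big(\varepsilon(t_p)-\varepsilon(t_p+\delta s)\big)}{|\varepsilon''(t_p)|\,\delta^2}
$$

tends to $s^2$ locally in $C^1$ as $\delta\to0$. For small $\delta$, let $t(\theta)$ be the root near $\cos\theta-R$ of

$$
P(\theta,t)+K\{\chi_\delta(t-T)-(t-T)^2\}(\theta+\omega)=0. \tag{17}
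$$

Then $e^+=t-\langle t\rangle-T_{p,\beta}$ satisfies $\|e^+\|_{C^1}\le\eta$. Hence

$$
(p,\beta,e)\mapsto\Big({\rm proj}_{\mathcal D}\big(p-{\rm Re}\,\mathcal E,\ \beta+{\rm Im}\,\mathcal E\big),\ e^+\Big)
$$

is a continuous compact self-map of a closed convex set. By Schauder's theorem it has a fixed point. The inward signs force $\mathcal E=0$ there.

When $\mathcal E=0$, the definitions of $k$, $\omega$ and $g$ give $P(\theta,t)=K\{(t-T)^2\}(\theta+\omega)-g$. So (17) becomes

$$
K\{\chi_\delta(t-T)\}(\theta+\omega)=g,
$$

and its root is $t(\theta)=T(\theta)+\langle t\rangle$. Choose the couplings by

$$
\frac{\vartheta}{W_0}=\varepsilon(t_p)-\frac12|\varepsilon''(t_p)|\,\delta^2g,\qquad W_1=2kW_0 .
$$

If a layer fires at the times $T^0=\delta T$, the next drive at $\theta+\omega$ then crosses $\vartheta$ upward at the time $t_p+\delta\langle t\rangle+T^0(\theta)$. For small $\delta$, this drive is strictly concave on a fixed neighborhood of $t_p$ and lies below $\vartheta$ elsewhere, so the crossing is the first one. The drive exceeds $\vartheta$ by only $O(\delta^2)$, so no second spike follows the reset. Iteration gives the stated solution. ∎

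These results add a latency-coded regime to the four phases of Ref. [6]. The Mexican hat amplifies a small latency modulation by the factor $W_1/2W_0$ per layer, and the shape of the post-synaptic potential saturates its growth. Flat spike counts therefore do not show that a chain has lost the position of its input. The square-root law (6) depends only on $k$ and on the rising flank of that potential, so it could be tested in iteratively constructed networks like those of Ref. [5].

Several points remain open. Our bounds on $\sigma$ and $\tau$ are not numerical, so we do not assert that they cover the values simulated in Ref. [6]. Theorem 2 shows that the code persists, but not that it converges to a single packet. Theorem 3 proves existence only, and a non-rigorous evaluation of the limiting equations suggests that the rotating packets with small $q$ are unstable.

---

[1] M. Abeles, *Corticonics* (Cambridge University Press, 1991).

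[2] M. Diesmann, M.-O. Gewaltig, and A. Aertsen, Nature **402**, 529 (1999).

[3] H. Câteau and T. Fukai, Neural Networks **14**, 675 (2001).

[4] W. M. Kistler and W. Gerstner, Neural Comput. **14**, 987 (2002).

[5] A. Reyes, Nat. Neurosci. **6**, 593 (2003).

[6] K. Hamaguchi, M. Okada, and K. Aihara, "Theory of localized synfire chain," arXiv:q-bio/0410014 (2004).

[7] K. Hamaguchi, M. Okada, and K. Aihara, "Variable timescales of repeated spike patterns in synfire chain with Mexican-hat connectivity," Neural Comput. **19** (2007).

[8] K. Hamaguchi, M. Okada, M. Yamana, and K. Aihara, "Correlated firing in a feedforward network with Mexican-hat-type connectivity," Neural Comput. **17** (2005).

[9] S. Thorpe, A. Delorme, and R. Van Rullen, Neural Networks **14**, 715 (2001).

[10] D. V. Buonomano and M. Merzenich, Neural Comput. **11**, 103 (1999).

[11] P. C. Bressloff and S. Coombes, Neural Comput. **12**, 91 (2000); H. Sakaguchi, arXiv:q-bio/0602026 (2006).

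[12] C. R. Laing and C. C. Chow, Neural Comput. **13**, 1473 (2001); D. Avitabile, J. L. Davis, and K. C. A. Wedgwood, arXiv:2009.07960 (2020).

[13] K. Ishibashi, K. Hamaguchi, and M. Okada, arXiv:q-bio/0605022 (2006); arXiv:0705.2491 (2007).

[14] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI* (Birkhäuser, 2011).

[15] W. Gerstner, J. L. van Hemmen, and J. D. Cowan, Neural Comput. **8**, 1653 (1996).

[16] R. Ben-Yishai, R. L. Bar-Or, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **92**, 3844 (1995).

[17] M. G. Crandall and P. H. Rabinowitz, J. Funct. Anal. **8**, 321 (1971); Arch. Ration. Mech. Anal. **52**, 161 (1973).

[18] S. Amari, Biol. Cybern. **27**, 77 (1977).

[19] H. F. Weinberger, SIAM J. Math. Anal. **13**, 353 (1982); J. Fang and X.-Q. Zhao, J. Eur. Math. Soc. **17**, 2243 (2015).
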